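\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\ex}{\mathrm e}
\newcommand{\ed}{\,\mathrm d}
\newcommand{\p}{\partial}
\newcommand{\nnn}{\mathbf n}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathcal P}
\newcommand{\DD}{\mathcal D}
\newcommand{\GG}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\KK}{\mathcal K}
\newcommand{\NN}{\mathcal N}
\newcommand{\RR}{\mathcal R}
\newcommand{\VV}{\mathcal V}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\curl}{curl}

\begin{document}
\title[Counting the actuators]{Boundary stabilization to trajectories for 3D Navier--Stokes equations: counting the actuators}
\author{Claude}
\date{Autonomous unpublished manuscript}

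\begin{abstract}
The 3D Navier--Stokes system in a smooth bounded domain is controlled through an arbitrarily small open part of the boundary. Every bounded trajectory is stabilized locally, at any rate $\lambda\ge1$, by a linear feedback in integral form that uses $O(\lambda)$ actuators from a fixed explicit sequence and has transient bound $\ex^{O(\sqrt\lambda)}$. For a trajectory with space-time Lipschitz norm at most $R$, $R\ge1$, the number of actuators is $O(1+R^2/\nu^2+\lambda/\nu)$, uniformly in the viscosity $\nu$. The initial error only has to be small in $L^2$, with a compatible normal trace, and all Leray--Hopf solutions decay.

For the fluid at rest and large $\lambda$, it is shown that the exponent $\sqrt\lambda$ cannot be lowered, and that it cannot be attained with $o(\lambda)$ actuators.
\end{abstract}

\maketitle
{\footnotesize\tableofcontents}

\section{Introduction}
Let a viscous fluid fill a bounded connected domain $\Omega\subset\R^3$ of class $C^\infty$, and suppose that we can act on its velocity on a nonempty open part $\Gamma_{\rm c}$ of the boundary $\Gamma$:
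\begin{equation}\label{NS}
\p_tu+(u\cdot\nabla)u-\nu\Delta u+\nabla p+h=0,\quad \diver u=0,\quad u|_\Gamma=\gamma+\zeta,\quad u(0)=u_0.
\end{equation}
The data $h$ and $\gamma$ are given, and the control $\zeta$ is supported in $\Gamma_{\rm c}$. Fix a solution $\hat u$ for $\zeta=0$, defined for all $t\ge0$. We want to drive nearby solutions to $\hat u$, at a prescribed exponential rate, by a feedback with values in the span of $M$ fixed vector fields, the actuators. Our concern is the size of $M$.

For stationary $\hat u$ this is a spectral problem, in which $M$ is governed by the multiplicities of the slow eigenvalues \cite{BT,RT}. Nonstationary targets were treated by Barbu, Rodrigues and Shirikyan \cite{BRS} with internal controls, and by Rodrigues \cite{Rod} with boundary controls. The main theorem of \cite{Rod} assumes bounds on $\hat u$ in $L^\infty$ and, over unit time intervals, on $\nabla\hat u$ in $L^2_tL^3_x$ and on $\p_t\hat u$ in $L^2_tL^s_x$, $s>6/5$. It stabilizes errors that are small in $H^1$. The integer $M$ is not estimated there. In \cite[Section~4.4.1]{Rod} it is conjectured that a number of internal actuators proportional to $(\nu^{-2}|\hat u|^2+\nu^{-1}\lambda)^{3/2}$ is enough, with $|\hat u|$ the norm just described, and it is asked whether such estimates hold for boundary controls. For scalar equations see \cite{KR,PR}.

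Later quantitative results for fluids concern internal controls. In two dimensions, Xiang \cite{X} obtained the transient bound $\ex^{C\sqrt\lambda}$ at rest. Xiang, Xiao and Zhang \cite{XXZ} obtained it around steady states, with infinite-dimensional controls, from a Carleman estimate of Buffe and Takahashi \cite{BuT}. They leave finite-dimensional quantitative feedback open even for scalar non-self-adjoint equations. Huang, Huang, Liu and Zhuo \cite{HHLZ} identify the least number of internal actuators for semiglobal stabilization at rest as the largest multiplicity of a slow eigenvalue, when this is at least two. They also track smooth trajectories, with a number of actuators that is not estimated. We know of no earlier estimate of $M$ in the setting of \cite{Rod}.

We assume that $\hat u=b+r$, where $b$ is Lipschitz on $\R\times\R^3$, $r$ is measurable, and
\begin{equation}\label{hyp}
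|r|\le\nu\rho,\qquad |b|+|\nabla b|\le R,\qquad |\p_tb|\le R^2.
\end{equation}
The actuators span the spaces $E_1\subset E_2\subset\cdots$ of Section~\ref{sS:control}. They are Fourier modes multiplied by a cutoff supported in $\Gamma_{\rm c}$, and they depend only on $\Omega$ and $\Gamma_{\rm c}$. The notions of solution are made precise in Section~\ref{S:nonlinear}.

\medskip\noindent{\sc Main Theorem:} {\it For every $\rho\ge0$ there is $C=C(\Omega,\Gamma_{\rm c},\rho)$ with the following property. Given $\nu,\lambda>0$ and $R\ge0$, put
\[
\Lambda=1+\nu^{-2}R^2+\nu^{-1}\lambda,\qquad L=\ex^{C\sqrt\Lambda}.
\]
There is $N$, with $M=\dim E_N\le C\Lambda$, such that each trajectory satisfying \eqref{hyp} admits linear operators $\mathbf K(t)\colon L^2(\Omega,\R^3)\times E_N\to E_N$ for which the rule
\begin{equation}\label{rule}
\zeta(t)=\zeta_0+\int_0^t\mathbf K(s)\bigl(u(s)-\hat u(s),\zeta(s)\bigr)\ed s
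\end{equation}
has the properties below. In them, $v_0=u_0-\hat u(0)$ is divergence free and $\zeta_0\in E_N$.
\begin{itemize}
\item[\rm(a)] $\mathbf K$ is weakly continuous in $t$, and its norm is at most $\nu L$.
\item[\rm(b)] If $v_0\cdot\nnn=\zeta_0\cdot\nnn$ on $\Gamma$ and $|v_0|_{L^2}^2+|\zeta_0|_{L^2(\Gamma)}^2\le\nu^2/L$, then \eqref{NS}, \eqref{rule} has a global Leray--Hopf solution, and every such solution satisfies
\[
|u(t)-\hat u(t)|_{L^2}^2+|\zeta(t)|_{L^2(\Gamma)}^2\le L\ex^{-\lambda t}\bigl(|v_0|_{L^2}^2+|\zeta_0|_{L^2(\Gamma)}^2\bigr),\quad t\ge0.
\]
\item[\rm(c)] Suppose also that $\int_s^{s+1/\nu}|\nabla r|_{L^3}^2\ed t\le\nu\rho^2$ for all $s\ge0$. If $v_0|_\Gamma=\zeta_0$ and $|v_0|_{H^1}^2\le\nu^2/L$, then there is exactly one global Leray--Hopf solution. It is strong, and
\[
|u(t)-\hat u(t)|_{H^1}^2\le L\ex^{-\lambda t}|v_0|_{H^1}^2,\quad t\ge0.
\]
\end{itemize}}

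The choice $b=0$ covers every bounded trajectory, with $M=O(1+\lambda)$ for fixed $\nu$ and $|\hat u|_{L^\infty}$. In particular, (c) gives the conclusion of \cite{Rod} with no hypothesis on $\p_t\hat u$, and (b) needs none on $\nabla\hat u$ either.

The choice $r=0$ answers the boundary question of \cite{Rod} for Lipschitz trajectories, with the exponent $1$ in place of $3/2$. Thus $M$ grows at most like the square of the Reynolds number $R/\nu$. More generally, let $\hat u$ have space-time $C^{0,\vartheta}$ norm at most $U_0$, with $0<\vartheta\le1$ and $\nu\le1\le U_0$. Extending $\hat u$ and mollifying at scale $(\nu/U_0)^{1/\vartheta}$ gives \eqref{hyp} with an absolute $\rho$, and then $M\le C((U_0/\nu)^{2/\vartheta}+\lambda/\nu)$.

The orders of $M$ and $\log L$ in $\lambda$ are jointly optimal. For $\hat u=0$, $\nu=1$ and large $\lambda$, Theorem~\ref{T:lower} shows that any $M$ boundary actuators, driven by any controls, obey
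\[
\log L\ge c\,\bigl(\sqrt\lambda+\lambda^{3/2}/M\bigr).
\]
This does not exclude fewer actuators at the price of a larger $L$. We do not claim optimality in $R$, and we do not track the dependence of $C$ on $\rho$. So a bound polynomial in the weaker norm of \cite{Rod} remains open.

The core of the proof is an observability inequality that involves only $O(\sigma^2)$ moments of the boundary stress, where $\sigma\sim\sqrt\Lambda$. Several of its ingredients are known. We use convexified Carleman weights \cite{FI}, and we put a large Lipschitz drift in the principal part, as in \cite{GL}. We estimate pressure and velocity separately, as in \cite{FL}, and we use the vorticity near the wall, as in \cite{IPY}. Local inequalities are chained as in \cite{LR}. The scale $\sqrt\lambda$ was reached for internal observation in \cite{CSL,BuT}.

Two further devices give the count. First, we truncate the stress inside the Carleman estimate, where its high frequencies can be absorbed thanks to the no-slip condition. Second, we add a thin convex layer to the weight at the wall, which keeps the Carleman parameter of order $\sigma$. The passage to an integral feedback follows \cite{Badra,Rod}, with constants tracked as in \cite{XXZ}.

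Section~\ref{S:prelim} fixes the setting, and Section~\ref{S:obs} proves the observability inequality. Section~\ref{S:linear} stabilizes the linearized system, and Section~\ref{S:nonlinear} the nonlinear one. Section~\ref{S:lower} contains the lower bound.

\medskip\noindent{\bf Notation.} The outward unit normal is $\nnn$. We write $|\cdot|_X$ for the norm of a space $X$; function spaces are over $\Omega$ unless otherwise indicated. The symbol $\|\cdot\|$ denotes an $L^2$ norm in time and space. Positive constants $C$ and $c$ depend only on $\Omega$, $\Gamma_{\rm c}$ and $\rho$, unless otherwise stated.

\section{Preliminaries}\label{S:prelim}
The substitution $u(t,x)=\nu u'(\nu t,x)$ turns $(\nu,\rho,R,\lambda)$ into $(1,\rho,R/\nu,\lambda/\nu)$. Hence we assume from now on that $\nu=1$ and, without loss of generality, that $\lambda\ge1$.

\subsection{Functional spaces}
Let $H$ be the space of divergence free $L^2$ fields with zero normal trace, and let $\Pi$ be the orthogonal projection onto $H$. Put $V=H\cap H^1_0$, with norm $|\nabla\cdot|_{L^2}$, and $A=-\Pi\Delta$, with domain $\mathrm D(A)=V\cap H^2$. We use two facts on the stationary Stokes system \cite[Chapter~I, Propositions~2.2 and~2.3]{Temam}. For $U\in H^2\cap H^1_0$ and $\varpi\in H^1$,
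\begin{equation}\label{stokes}
|U|_{H^2}+|\nabla\varpi|_{L^2}\le C\bigl(|-\Delta U+\nabla\varpi|_{L^2}+|\diver U|_{H^1}\bigr).
\end{equation}
If $\int_\Gamma\zeta\cdot\nnn=0$, the solution $D\zeta$ of the unforced Stokes system with boundary value $\zeta$ satisfies $|D\zeta|_{H^3}\le C|\zeta|_{H^3(\Gamma)}$.

\subsection{The control space}\label{sS:control}
Write $x=(x',x_3)$. After a rigid motion there are a cube $Q=(-\ell,\ell)^3$ and a function $\beta\in C^\infty(\R^2)$, with $\beta(0)=0$, $\nabla\beta(0)=0$ and $|\beta|<\ell/2$, such that
\[
\Omega\cap Q=\{x\in Q\mid x_3>\beta(x')\},\qquad \Gamma\cap Q\subset\Gamma_{\rm c}.
\]
Fix $\chi\in C_c^\infty((-\ell,\ell)^2)$ with $\chi\ge0$ and $\chi=1$ near $0$. A trigonometric polynomial of degree at most $N$ is a combination of the functions $\ex^{i\pi k\cdot x'/\ell}$, $k\in\mathbb Z^2$, $|k_1|,|k_2|\le N$. Let $\widetilde E_N$ consist of the fields equal to $\chi(x')\mathsf p(x')$ on $\Gamma\cap Q$ and to zero on the rest of $\Gamma$, where $\mathsf p$ is such a polynomial with values in $\R^3$. We set
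\[
E_N=\Bigl\{\zeta\in\widetilde E_N\Bigm|\int_\Gamma\zeta\cdot\nnn=0\Bigr\},\qquad\dim E_N=3(2N+1)^2-1.
\]
The space $E_N$ carries the norm of $L^2(\Gamma)$, and $P_N$ is the orthogonal projection onto it.

\begin{lemma}\label{L:lift}
For $N\ge1$ and $\zeta\in E_N$ we have $|D\zeta|_{H^3}\le\ex^{CN}|\zeta|_{L^2(\Gamma)}$.
\end{lemma}
\begin{proof}
Let $I$ be an interval with $\chi=1$ on $I^2$. In one variable, the Remez inequality \cite{BE} gives $\sup_\R|\mathsf p|\le\ex^{CN}\sup_I|\mathsf p|$. Using it in each variable and interpolating, we get
\[
\sup_{\R^2}|\mathsf p|^2\le\ex^{CN}\sup_{I^2}|\mathsf p|^2\le\ex^{CN}|\mathsf p|_{L^2(I^2)}|\mathsf p|_{C^1}.
\]
Bernstein's inequality $|\mathsf p|_{C^j}\le CN^j\sup|\mathsf p|$, for $j=1,3$, completes the proof.
\end{proof}

\subsection{The difference and its linearization}
By a solution of \eqref{NS} we mean $u=\hat u+v$, where
\begin{equation}\label{diff}
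\p_tv-\Delta v+\diver(v\otimes\hat u+\hat u\otimes v+v\otimes v)+\nabla p=0,\quad\diver v=0,\quad v|_\Gamma=\zeta.
\end{equation}
Dropping $v\otimes v$ gives the Oseen--Stokes system. For controls of class $H^1$ in time with values in $E_N$, its solution is $v=y+D\zeta$, where $y\in C_tH\cap L^2_tV$ is the variational solution of
\begin{equation}\label{oseen}
\dot y+Ay+\mathcal B(t)(y+D\zeta)+\Pi D\dot\zeta=0.
\end{equation}
Here $\langle\mathcal B(t)v,\varphi\rangle=-\int_\Omega(v\otimes\hat u+\hat u\otimes v):\nabla\varphi$ for $\varphi\in V$. Testing with $y$ gives
\begin{equation}\label{energy}
\tfrac{\mathrm d}{\mathrm dt}|y|_H^2+|y|_V^2\le C\bigl(1+|\hat u|_{L^\infty}^2\bigr)\bigl(|y|_H^2+|D\zeta|_{L^2}^2\bigr)+|D\dot\zeta|_{L^2}^2.
\end{equation}

\section{The Oseen--Stokes system: a truncated observability inequality}\label{S:obs}
In this section time runs over $\R$. Let $\sigma\ge1$, and let $b(t,x)$ and $a(t)$ be any Lipschitz coefficients, on $\R\times\R^3$ and on $\R$, with
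\begin{equation}\label{coef}
|b|+|\nabla b|\le\sigma,\qquad|\p_tb|\le\sigma^2,\qquad|a|\le\sigma^2,\qquad|\dot a|\le\sigma^3.
\end{equation}
Put $\PP=\p_t-\Delta+b\cdot\nabla+a$. We consider $q\in L^2(\R,\mathrm D(A))\cap H^1(\R,H)$, $p\in L^2(\R,H^1)$ and $f\in L^2(\R\times\Omega)$ such that
\begin{equation}\label{ineq}
F:=\PP q+\nabla p\quad\text{satisfies}\quad|F|\le2\rho|\nabla q|+\sigma|q|+|f|.
\end{equation}
The boundary stress is $g=\p_\nnn q-p\nnn\in L^2(\R\times\Gamma)$.

\begin{theorem}\label{T:obs}
There is $C_0=C_0(\Omega,\Gamma_{\rm c},\rho)$ such that \eqref{coef}, \eqref{ineq} and $N\ge C_0\sigma$ imply
\[
\|q\|\le\ex^{C_0\sigma}\bigl(\|f\|+\|P_Ng\|\bigr).
\]
\end{theorem}

\subsection{Auxiliary results}
Adding a function of time to $p$ does not change $P_Ng$. Let $\mathbf e=(0,0,1)$. Since $\int_\Gamma\chi\mathbf e\cdot\nnn\ne0$, we may normalize $p$ by $\int_\Gamma g\cdot\chi\mathbf e=0$. Subtracting a multiple of $\chi\mathbf e$ from $\zeta$, we then find
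\begin{equation}\label{moments}
\Bigl|\int_\Gamma g\cdot\zeta\Bigr|\le C|P_Ng|_{L^2(\Gamma)}|\zeta|_{L^2(\Gamma)},\qquad\zeta\in\widetilde E_N.
\end{equation}
We extend $q$, $p$, $F$ and $f$ by zero outside $\Omega$. For $B\subset\R^3$ we set
\[
\NN(B)=\bigl\|1_B(|q|+|\nabla q|+|p|)\bigr\|,\quad\GG=|q|_{L^2(\R,H^2)}+|p|_{L^2(\R,H^1)},\quad\DD=\|f\|+\|P_Ng\|.
\]
Test \eqref{ineq} with $Aq$. The time derivative contributes zero and $(aq,Aq)=a|q|_V^2$, so $\|Aq\|\le C(\sigma\|\nabla q\|+\|f\|)$. Moreover $\nabla p=(1-\Pi)(F+\Delta q-b\cdot\nabla q)$ in $\Omega$. With the normalization of $p$, this gives
\begin{equation}\label{global}
\GG\le C\bigl(\sigma\|\nabla q\|+\|f\|\bigr).
\end{equation}

The next lemma is a scalar Carleman estimate that records the convexity of the weight. We write $\PP_\Phi=\ex^\Phi\PP\ex^{-\Phi}$.

\begin{lemma}\label{L:carl}
Let $\psi\in C^\infty(\R^3)$ be bounded with all its derivatives. There are $\eps\in(0,\frac1{10})$ and $C$, depending only on $\psi$, with the following property. Let $O$ be a bounded open set on which $\frac12\le|\nabla\psi|\le2$, let $\tau\ge C\sigma$, and let $\Theta$ be a smooth function such that, on $\psi(O)$,
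\begin{equation}\label{profile}
\tau/4\le\Theta'\le4\tau,\qquad\tau/\eps\le\Theta''\le\eps\tau^2,\qquad|\Theta'''|\le\eps\tau\Theta''.
\end{equation}
Put $\Phi=\Theta(\psi)$ and $\kappa=\Theta''(\psi)$.

{\rm(i)} If $\phi\in L^2(\R,H^2(\R^3))$ vanishes for $x$ outside a compact subset of $O$, and $\PP_\Phi\phi\in L^2$, then
\[
\bigl\|\sqrt\kappa\,(\tau|\phi|+|\nabla\phi|)\bigr\|\le C\|\PP_\Phi\phi\|.
\]

{\rm(ii)} Let $v\in L^2(\R,H^1(\R^3))$ solve $\PP v=\diver G_1+\tau G_0$, with $G=(G_0,G_1)\in L^2$. If $v$ and $G$ vanish at all points within distance $1/\tau$ of $\R^3\setminus O$, then
\[
\bigl\|\sqrt\kappa\,\ex^\Phi(\tau|v|+|\nabla v|)\bigr\|\le C\tau\|\ex^\Phi G\|.
\]

Both statements also hold with $-\Delta$ in place of $\PP$.
\end{lemma}

\begin{proof}
(i) We may assume that $\sigma\le\eps\tau$, and that $\phi$ is real, smooth and compactly supported. Set
\[
X=2\nabla\Phi+b,\qquad m_0=|\nabla\Phi|^2+b\cdot\nabla\Phi-a,\qquad k=\kappa|\nabla\psi|^2.
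\]
Then $\PP_\Phi=\PP_1+\PP_2+\Delta\Phi$, with $\PP_1=-\Delta-m_0$ and $\PP_2=\p_t+X\cdot\nabla$. From \eqref{coef} and \eqref{profile},
\begin{gather*}
\nabla X=2\kappa\nabla\psi\otimes\nabla\psi+O(\eps\kappa),\qquad m_0=|\nabla\Phi|^2+O(\eps\tau^2),\qquad\nabla k=O(\eps\kappa\tau),\\
\nabla m_0=2k\nabla\Phi+O(\eps\kappa\tau),\qquad\p_tm_0=O(\eps\kappa\tau^2).
\end{gather*}
Let $I=\iint\kappa(|\nabla\phi|^2+\tau^2\phi^2)$. Integration by parts gives
\begin{align*}
\iint\PP_1\phi\,\PP_2\phi&=\iint\Bigl(\sum_{i,j}\p_iX_j\,\p_i\phi\,\p_j\phi-\tfrac12(\diver X)|\nabla\phi|^2+\tfrac12\bigl(\p_tm_0+\diver(m_0X)\bigr)\phi^2\Bigr)\\
&\ge\iint k\bigl(3|\nabla\Phi|^2\phi^2-|\nabla\phi|^2\bigr)-C\eps I,\\
\iint\PP_1\phi\,(2k\phi)&\ge\iint2k\bigl(|\nabla\phi|^2-|\nabla\Phi|^2\phi^2\bigr)-C\eps I.
\end{align*}
The sum of the left sides is therefore at least $(c-C\eps)I$. It is also at most
\[
\tfrac12\|\PP_1\phi+\PP_2\phi+2k\phi\|^2\le\|\PP_\Phi\phi\|^2+C\|\kappa\phi\|^2\le\|\PP_\Phi\phi\|^2+C\eps I.
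\]
The constants do not depend on $\eps$, so a small $\eps$ gives (i).

(ii) Let $\omega=\sqrt\kappa\,\ex^\Phi$. The logarithms of $\omega$ and of $\ex^\Phi$ have gradients of size $O(\tau)$, and $\omega\le\tau\ex^\Phi$. Testing the equation with $\omega^2v$ yields
\[
\|\omega\nabla v\|\le C\tau\|\omega v\|+C\tau\|\ex^\Phi G\|.
\]
Let $v_\delta$ be the mollification of $v$ in $x$ at scale $\delta/\tau$, $0<\delta<1$. Over this distance both weights change by a bounded factor, and $b$ changes by at most $1$. Hence
\[
\|\ex^\Phi\PP v_\delta\|\le C\delta^{-1}\tau\|\ex^\Phi G\|+C\|\ex^\Phi\nabla v\|,\qquad\tau\|\omega(v-v_\delta)\|\le C\delta\|\omega\nabla v\|.
\]
Apply (i) to $\ex^\Phi v_\delta$ and use $\kappa\ge\tau$. We obtain
\[
\tau\|\omega v\|\le C\delta^{-1}\tau\|\ex^\Phi G\|+C(\delta+\tau^{-1/2})\|\omega\nabla v\|,
\]
and (ii) follows for a small fixed $\delta$ and large $\tau$. For $-\Delta$, omit $\p_t$, $b$ and $a$ throughout.
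\end{proof}

The basic profile is
\[
\Theta_0(s)=\tau(\ex^{\mu s}-1)/\mu,\qquad\mu\ge3/\eps.
\]
It satisfies \eqref{profile} for $|s|\le1/\mu$ when $\tau$ is large. In the next two proofs, $C$ may depend on $\psi$. It depends neither on $\mu$ nor on the parameter $K$ introduced below, whereas $C_*$ and $c_*$ may depend on both. None of these constants depends on $\tau$ or $\sigma$, and we always take $\tau\ge C_*\sigma$.

\subsection{From the interior to the wall}
\begin{lemma}\label{L:wall}
There is a compact set $\KK_0\subset\Omega$, depending only on $\Omega$, $\Gamma_{\rm c}$ and $\rho$, such that $\GG\le\ex^{C\sigma}(\|f\|+\NN(\KK_0))$.
\end{lemma}

\begin{proof}
Let $d$ be the signed distance to $\Gamma$, positive in $\Omega$, and take $\psi=d$ near $\Gamma$. For large $\mu$ we use Lemma~\ref{L:carl} with
\[
O=\{-2/\tau<d<1/\mu\},\qquad\Theta(s)=\Theta_0(s)+\ex^{-\eps\tau s}.
\]
Conditions \eqref{profile} hold, and $\kappa=\mu\tau\ex^{\mu d}+\eps^2\tau^2\ex^{-\eps\tau d}$. On $O\cap\Omega$ we have $\tau d\le\Phi\le\tau$, so
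\begin{equation}\label{layer}
\kappa\ge\mu\tau,\qquad\sqrt\kappa\,\ex^\Phi\ge\eps\tau.
\end{equation}
On the layer $\Sigma=\{0<d<2/\tau\}$ we have $\Phi\le C$.

Let $\theta$ be a cutoff equal to $1$ for $d\le\frac1{3\mu}$ and to $0$ for $d\ge\frac2{3\mu}$, and let $\KK_0=\{d\ge\frac1{3\mu}\}$. Let $\eta$ be a fixed cutoff function of $\tau d$, equal to $0$ for $\tau d\le1$ and to $1$ for $\tau d\ge2$. We write $\RR$ for any quantity bounded by $C_*\ex^{2\tau}(\|f\|+\NN(\KK_0))$, and we put
\[
w=\curl q,\qquad W=\|\sqrt\kappa\,\theta\ex^\Phi w\|,\qquad J=\bigl\|\theta\ex^\Phi(\tau|q|+|\nabla q|)\bigr\|.
\]
Since $q(t)\in V$, \eqref{layer} gives
\begin{equation}\label{unweighted}
\tau\|\nabla q\|=\tau\|w\|\le CW+\RR.
\end{equation}

For $\varphi=\eta\theta$, the curl of \eqref{ineq} yields
\[
\PP(\varphi w)=\curl(\varphi F)-\nabla\varphi\times F-\varphi\sum_j\nabla b_j\times\p_jq-2\sum_j\p_j(w\,\p_j\varphi)+(\Delta\varphi+b\cdot\nabla\varphi)w.
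\]
Each component has the form required in Lemma~\ref{L:carl}(ii), with $\|\ex^\Phi G\|\le CJ+C\tau\|1_\Sigma w\|+\RR$. Using $\sqrt\kappa\le\tau$ on $\Sigma$, we deduce
\[
W\le CJ+C\tau\|1_\Sigma w\|+\RR.
\]
The trace inequality on the level sets of $d$ gives $\|1_\Sigma w\|^2\le C\tau^{-1}\|w\|\GG$. By \eqref{global} and \eqref{unweighted},
\[
\tau\|1_\Sigma w\|\le C(\sigma\tau)^{1/2}\|w\|+C\tau^{1/2}\|f\|\le C(\sigma/\tau)^{1/2}W+\RR.
\]
Thus $W\le CJ+\RR$.

The zero extension of $q$ is divergence free and lies in $L^2(\R,H^1(\R^3))$. Therefore $-\Delta q=\curl w$ in all of $\R^3$. Lemma~\ref{L:carl}(ii), applied to $-\Delta$ and $\theta q$, gives
\[
(\mu\tau)^{1/2}J\le C\tau\|\theta\ex^\Phi w\|+\RR\le C\tau(\mu\tau)^{-1/2}W+\RR.
\]
Hence $W\le C\mu^{-1}W+\RR$. Fix $\mu$ large and take $\tau=C_*\sigma$. Then $W\le\RR$, and we conclude by \eqref{unweighted} and \eqref{global}.
\end{proof}

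\subsection{From the control region to the interior}
\begin{definition}
A set $B\subset\R^3$ is \emph{visible} if for every $\alpha>0$ there is $\alpha'>0$ such that
\[
\NN(B)\le\ex^{\alpha'\sigma}\DD+\ex^{-\alpha\sigma}\GG
\]
whenever $\sigma\ge1$, $N\ge\alpha'\sigma$, and \eqref{coef}, \eqref{ineq} hold. A point is visible if it has a visible neighborhood.
\end{definition}

Finite unions of visible sets are visible, and hence so are compact sets of visible points. The visible points form an open set, which contains $\R^3\setminus\overline\Omega$.

\begin{lemma}\label{L:local}
Let $\psi$ be as in Lemma~\ref{L:carl}, with $\psi(x_0)=0$ and $|\nabla\psi(x_0)|=1$. Assume either that $x_0\in\Omega$, or that $x_0=0$ and
\begin{equation}\label{psi}
\psi(x)=\beta(x')-x_3+\cos(\pi x_1/\ell)+\cos(\pi x_2/\ell)-2\quad\text{in }Q.
\end{equation}
If all points $x\ne x_0$ near $x_0$ with $\psi(x)\ge0$ are visible, then $x_0$ is visible.
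\end{lemma}

\begin{proof}
Take $\Phi=\Theta_0(\psi)$ on $\R^3$. Choose balls $B_1\Subset B_2\Subset B_3$ centered at $x_0$, depending on $\mu$. We take them so small that, on $B_3$, the visibility assumption applies, $|\psi|\le1/\mu$, and $\frac12\le|\nabla\psi|\le2$. In the first case we also require $B_3\Subset\Omega$. In the second we require $B_3\subset Q$ and $\chi(x')=1$ on $B_3$.

By compactness, $\KK=(\overline B_2\setminus B_1)\cap\{\psi\ge-c_*\}$ is visible for a small $c_*$. We write $\RR$ for any quantity bounded by
\[
C_*\tau^j\bigl(\ex^\tau(\DD+\NN(\KK))+\ex^{-c_*\tau}\GG\bigr)
\]
with a fixed $j$. The norm of $\ex^\Phi(|q|+|\nabla q|+|p|)$ over $\R\times(B_2\setminus B_1)$ is of this type, and so is that of $\ex^\Phi f$ over $\R\times B_2$.

Let $\theta\in C_c^\infty(B_2)$, with $0\le\theta\le1$ and $\theta=1$ on $B_1$. Put
\[
m=\theta\ex^\Phi,\quad U=mq,\quad\varpi=mp,\quad J=\bigl\|m(\tau|q|+|\nabla q|)\bigr\|,\quad Y=\|\varpi\|.
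\]
Terms in which a derivative falls on $\theta$ go into $\RR$. With the notation $\|\phi\|_\tau=\tau\|\phi\|+\|\nabla\phi\|$, we have $J\le C\|U\|_\tau+\RR$ and $\|U\|_\tau\le CJ+\RR$.

For $K\ge1$, let $S$ be the Fourier multiplier in $x$ with symbol $\varsigma(\xi/(K\tau))$. Here $\varsigma$ is a fixed smooth radial cutoff, equal to $1$ on the unit ball and supported in the ball of radius $2$. We show that $J+Y\le\RR$, in five steps.

\smallskip\noindent Step 1: \emph{weighted regularity.} In $\Omega$ we have $\p_tq-\Delta q+\nabla p=F_1$, where $F_1=F-b\cdot\nabla q-aq$ and $\|mF_1\|\le C\tau J+\RR$. Test with $m^2\p_tq$. As $\p_tq\in H$, the pressure term equals $-\iint p\,\nabla(m^2)\cdot\p_tq$. The viscous term equals $\iint(\nabla(m^2)\cdot\nabla)q\cdot\p_tq$, as one sees by mollifying in time. Hence
\[
\|m\p_tq\|\le\|mF_1\|+2\bigl\||\nabla m|(|\nabla q|+|p|)\bigr\|\le C\tau(J+Y)+\RR.
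\]
Next, $\diver U=q\cdot\nabla m$ and, in $\Omega$,
\[
-\Delta U+\nabla\varpi=m(F_1-\p_tq)-2(\nabla m\cdot\nabla)q-q\Delta m+p\nabla m.
\]
So \eqref{stokes} gives
\begin{equation}\label{reg}
|U|_{L^2(\R,H^2(\Omega))}+|\varpi|_{L^2(\R,H^1(\Omega))}\le C\tau(J+Y)+\RR.
\end{equation}

\smallskip\noindent Step 2: \emph{high frequencies.} Extension by zero is bounded from $H^{1/4}(\Omega)$ to $H^{1/4}(\R^3)$ \cite[Chapter~1, Theorem~11.4]{LM}. By interpolation, the zero extension of $\phi\in H^1(\Omega)$ satisfies
\[
|(1-S)\phi|_{L^2(\R^3)}\le CK^{-1/4}\bigl(|\phi|_{L^2(\Omega)}+\tau^{-1}|\phi|_{H^1(\Omega)}\bigr).
\]
Applying this to $\tau U$, $\nabla U$ and $\varpi$, we get from \eqref{reg}
\begin{equation}\label{high}
\|(1-S)U\|_\tau+\|(1-S)\varpi\|\le CK^{-1/4}(J+Y)+\RR.
\end{equation}

\smallskip\noindent Step 3: \emph{low frequencies of the stress.} Let $\delta_\Gamma$ be the surface measure of $\Gamma$, and let $\varphi$ be one of the functions $\theta$, $\p_j\theta$, $\theta\ex^{\mu\psi}\p_j\psi$. We claim that
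\begin{equation}\label{stress}
\|S(\varphi\ex^\Phi g\,\delta_\Gamma)\|\le C_*\tau^{-5}(J+Y)+\RR\qquad\text{if }N\ge C_*\tau.
\end{equation}
The left side vanishes if $x_0\in\Omega$, so assume \eqref{psi}. For $|\xi|\le2K\tau$, regard the restriction of $\varphi\ex^{-ix\cdot\xi}$ to $\Gamma\cap Q$ as a function $h_\xi(x')$. It is supported where $\chi=1$. Its $k$th Fourier coefficient is an oscillatory integral with phase $\pi k\cdot x'/\ell+x'\cdot\xi'+\beta(x')\xi_3$. For $|k|\ge CK\tau$, this phase has gradient at least $c|k|$ and derivatives of size $O(|k|)$. Integrating by parts, the coefficient is at most $C_*|k|^{-10}$. Thus there is a trigonometric polynomial $\mathsf p_1$, of degree at most $C_*\tau$, with $|h_\xi-\mathsf p_1|\le C_*\tau^{-8}$.

By \eqref{psi}, on $\Gamma\cap Q$ we have $\Phi=\tau\phi_0(x')\le0$, where $\phi_0$ is entire and $2\ell$-periodic in each variable. By Cauchy's theorem the Fourier coefficients of $\ex^{\tau\phi_0}$ are at most $\ex^{C_*\tau-c|k|}$. So there is $\mathsf p_2$, of degree at most $C_*\tau$, with $|\ex^\Phi-\mathsf p_2|\le\ex^{-\tau}$ on $\Gamma\cap Q$. Write
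\[
h_\xi\ex^\Phi=\chi\mathsf p_1\mathsf p_2+\chi\mathsf p_1(\ex^\Phi-\mathsf p_2)+\chi(h_\xi-\mathsf p_1)\ex^\Phi.
\]
For $N\ge C_*\tau$, \eqref{moments} applies to the real and imaginary parts of the first term, multiplied by any coordinate vector. Hence, for $|\xi|\le2K\tau$, the Fourier transform of $\varphi\ex^\Phi g\,\delta_\Gamma$ is bounded by
\[
C_*\bigl(|P_Ng|_{L^2(\Gamma)}+\ex^{-\tau}|g|_{L^2(\Gamma)}+\tau^{-8}|\ex^\Phi g|_{L^2(\Gamma\cap Q)}\bigr).
\]
We have $\|g\|\le C\GG$, and $\Phi\le-c_*\tau$ on $(\Gamma\cap Q)\setminus B_1$. On $\Gamma\cap B_1$ we have $\ex^\Phi g=\p_\nnn U-\varpi\nnn$, which is controlled by \eqref{reg} and the trace theorem. The ball $|\xi|\le2K\tau$ has volume $C_*\tau^3$, so Plancherel's theorem gives \eqref{stress}.

\smallskip\noindent Step 4: \emph{low frequencies of pressure and velocity.} Let $\theta_1\in C_c^\infty(B_3)$, with $0\le\theta_1\le1$ and $\theta_1=1$ on $B_2$. The operator $S$ is a convolution at scale $(K\tau)^{-1}$ with a Schwartz kernel. Hence, for every Lipschitz function $c_0(x)$, Friedrichs' lemma gives
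\[
\|[S,c_0]\phi\|_\tau+\|[S,c_0]\nabla\phi\|\le C|\nabla c_0|_{L^\infty}\|\phi\|.
\]
The first order coefficients of $\PP_\Phi$ are bounded in $W^{1,\infty}(\R^3)$ by $C_*\tau$, and the zero order one by $C_*\tau^2$, uniformly in time. For $\phi$ supported in $B_2$ we have $(1-\theta_1)S\phi=[S,\theta_1]\phi$, and therefore
\[
\|[\PP_\Phi,S]\phi\|+\|[\PP_\Phi,\theta_1]S\phi\|+\tau\|(1-\theta_1)S\phi\|_\tau\le C_*\tau\|\phi\|.
\]
Lemma~\ref{L:carl}(i), applied to $\theta_1S\phi$ on $O=B_3$, now yields
\begin{equation}\label{low}
(\mu\tau)^{1/2}\|S\phi\|_\tau\le C\|S\PP_\Phi\phi\|+C_*\tau\|\phi\|.
\end{equation}
The same holds for $-\Delta$.

The zero extensions satisfy $\PP q+\nabla p=F+g\,\delta_\Gamma$ and $\diver q=0$ in $\R\times\R^3$. Since $\diver((b\cdot\nabla)q)=\diver((q\cdot\nabla)b-q\diver b)$, it follows that
\[
\Delta p=\diver(F_2+g\,\delta_\Gamma),\qquad F_2=F-(q\cdot\nabla)b+q\diver b,\qquad\|mF_2\|\le CJ+\RR.
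\]
Consequently,
\[
\ex^\Phi\Delta(\ex^{-\Phi}\varpi)=\diver\bigl(m(F_2+g\,\delta_\Gamma)\bigr)-\nabla m\cdot(F_2+g\,\delta_\Gamma)+\ex^\Phi\bigl(2\diver(p\nabla\theta)-p\Delta\theta\bigr).
\]
The operator $S\p_j$ has norm at most $2K\tau$. So \eqref{stress} and \eqref{low} give
\begin{equation}\label{lowp}
(\mu\tau)^{1/2}\|S\varpi\|_\tau\le CK\tau J+C_*\tau Y+\RR.
\end{equation}
For the velocity we have
\[
\PP_\Phi U=-\nabla\varpi+\varpi\,\theta_1\nabla\Phi+m(F+g\,\delta_\Gamma)+\ex^\Phi\bigl(p\nabla\theta+[\PP,\theta]q\bigr).
\]
Here $|\theta_1\nabla\Phi|\le C\tau$ and $\|[S,\theta_1\nabla\Phi]\varpi\|\le C_*Y$. Using \eqref{stress} and \eqref{low} again,
\begin{equation}\label{lowq}
(\mu\tau)^{1/2}\|SU\|_\tau\le C\|S\varpi\|_\tau+C_*(J+Y)+\RR.
\end{equation}

\smallskip\noindent Step 5: \emph{absorption.} From \eqref{high}, \eqref{lowp} and \eqref{lowq}, for each fixed $K$ and $\mu$,
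\begin{align}
J&\le\bigl(CK^{-1/4}+CK\mu^{-1}+C_*\tau^{-1/2}\bigr)J+C_*Y+\RR,\label{absJ}\\
Y&\le\bigl(CK^{-1/4}+C_*\tau^{-1/2}\bigr)(J+Y)+\RR.\label{absY}
\end{align}
In \eqref{absJ} fix first $K$ and then $\mu$ large. For large $\tau$ we get $J\le C_1Y+\RR$, with a constant $C_1$ that is now fixed. The quantities $J$ and $Y$ do not depend on $K$. So we may use \eqref{absY} with a second value of $K$, such that $CK^{-1/4}(1+C_1)\le\frac14$. For large $\tau$ this gives $J+Y\le\RR$.

On a small enough ball $B\subset B_1$ around $x_0$, independent of $\tau$, we have $\Phi\ge-c_*\tau/2$, with the $c_*$ that appears in $\RR$. Hence
\[
\NN(B)\le\ex^{C_*\tau}\bigl(\DD+\NN(\KK)\bigr)+\ex^{-c_*\tau/4}\GG\qquad\text{for }\tau\ge C_*\sigma,\ N\ge C_*\tau.
\]
Given $\alpha$, take $\tau=\alpha_1\sigma$ with $\alpha_1\ge C_*$ and $c_*\alpha_1/4\ge\alpha+1$. Then use the visibility of $\KK$ with exponent $\alpha+1+C_*\alpha_1$. This shows that $B$ is visible.
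\end{proof}

\subsection{Proof of Theorem~\ref{T:obs}}
For the function \eqref{psi}, the points $x\ne0$ near $0$ with $\psi(x)\ge0$ lie outside $\overline\Omega$. By Lemma~\ref{L:local} the origin is visible, and so are some points of $\Omega$.

Suppose that not every point of $\Omega$ is visible. By connectedness, $\Omega$ contains a boundary point of the set of visible points. Take a visible point $x_*$ so close to it that a nearest nonvisible point $x_0$ lies in $\Omega$. All points of the closed ball with diameter $[x_*,x_0]$, other than $x_0$, are visible. Apply Lemma~\ref{L:local} with $\psi$ equal, near $x_0$, to the signed distance to the boundary of this ball, positive inside. It shows that $x_0$ is visible, a contradiction.

Thus $\KK_0$ is visible. Lemma~\ref{L:wall} gives $\GG\le\ex^{C\sigma}(\|f\|+\ex^{\alpha'\sigma}\DD+\ex^{-\alpha\sigma}\GG)$ for $N\ge\alpha'\sigma$. With $\alpha=C+1$ the last term is absorbed.\qed

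\section{The Oseen--Stokes system: stabilizing control and feedback}\label{S:linear}
We return to the decomposition \eqref{hyp}. With a constant $T_0\ge16$ to be chosen, set
\begin{equation}\label{param}
\sigma=T_0(1+\rho+R+\sqrt\lambda),\qquad T=T_0/\sigma,\qquad N=\lceil C_0\sigma\rceil.
\end{equation}
Then $\sigma^{-1}\le T\le1$ and $(1+|\hat u|_{L^\infty}^2+\lambda)T\le\sigma$.

\subsection{Existence of a stabilizing control}
\begin{theorem}\label{T:step}
One can choose $T_0=T_0(\Omega,\Gamma_{\rm c},\rho)$ so that the following holds. For all $s\ge0$ and $v_s\in H$ there is $\zeta\in H^1_0((s,s+T),E_N)$, of norm at most $\ex^{C\sigma}|v_s|_H$, such that the solution of \eqref{oseen} with $v(s)=v_s$ satisfies $|v(s+T)|_H\le\ex^{-3\sigma}|v_s|_H$.
\end{theorem}

\begin{proof}
Until $T_0$ is fixed, the constants $C$ do not depend on it.

\smallskip\noindent Step 1: \emph{the adjoint system.} Given $q_0\in V$, let $q\in L^2((0,T),\mathrm D(A))\cap H^1((0,T),H)$ solve
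\[
\p_tq-\Delta q-(\nabla q+\nabla q^\top)\,\hat u(s+T-t)+\nabla p'=0,\qquad q(0)=q_0.
\]
Testing with $q$ and with $tAq$ gives $|q(t')|_H\le\ex^{C\sigma}|q(t)|_H$ for $t\le t'$, and
\begin{equation}\label{smooth}
\int_{T/16}^T\bigl(|Aq|_H^2+|\p_tq|_H^2\bigr)\ed t\le\ex^{C\sigma}|q_0|_H^2.
\end{equation}
Put $\tilde b(t)=-b(s+T-t)$ and $p=p'+\tilde b\cdot q$. Then $p=p'$ on $\Gamma$, and
\[
\p_tq-\Delta q+\tilde b\cdot\nabla q+\nabla p=(\nabla q+\nabla q^\top)\,r(s+T-t)+\sum_jq_j\nabla\tilde b_j.
\]
The right side is bounded by $2\rho|\nabla q|+\sigma|q|$. As before, $g=\p_\nnn q-p\nnn$.

\smallskip\noindent Step 2: \emph{smoothing and localizing in time.} Let the subscript $\delta$ denote mollification in time at scale $\delta=\ex^{-T_0\sigma/8}\le T/16$. By \eqref{smooth} and interpolation, a time shift of size at most $\delta$ changes $q$ in $L^2((\frac T8,\frac{7T}8),V)$ by at most $\delta^{1/2}\ex^{C\sigma}|q_0|_H$. It changes $\tilde b$ by at most $\delta\sigma^2$. Therefore, on $(\frac T8,\frac{7T}8)$,
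\[
|\p_tq_\delta-\Delta q_\delta+\tilde b\cdot\nabla q_\delta+\nabla p_\delta|\le2\rho|\nabla q_\delta|+\sigma|q_\delta|+f_1,\qquad\|f_1\|\le\delta^{1/2}\ex^{C\sigma}|q_0|_H.
\]
On the same interval, $\|P_Ng_\delta\|\le C\delta^{-1}|P_Ng|_{H^{-1}((0,T),E_N)}$.

Let $\omega(t)=-\sigma^2(t-\frac T2)^2/T$. The function $a=-\dot\omega$, extended by constants outside $[0,T]$, satisfies \eqref{coef}. Take $\eta\in C_c^\infty(\frac T8,\frac{7T}8)$ with $0\le\eta\le1$, $\eta=1$ on $[\frac T4,\frac{3T}4]$ and $|\dot\eta|\le C/T$. Theorem~\ref{T:obs} applies to $\eta\ex^\omega(q_\delta,p_\delta)$, with $f=\ex^\omega(\eta f_1+|\dot\eta||q_\delta|)$.

We have $\omega\le-T_0\sigma/16$ on the support of $\dot\eta$, and $\omega\ge-\sigma$ for $|t-\frac T2|\le1/\sigma$. We thus bound $q_\delta$, and then $q$, in $L^2$ over the latter interval. Propagating to time $T$, we obtain
\[
|q(T)|_H\le\ex^{C\sigma}\bigl(\delta^{-1}|P_Ng|_{H^{-1}((0,T),E_N)}+\ex^{-T_0\sigma/16}|q_0|_H\bigr).
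\]
Now fix $T_0=16(C+3)$. With a new constant $C$,
\begin{equation}\label{weakobs}
|q(T)|_H\le\ex^{C\sigma}|P_Ng|_{H^{-1}((0,T),E_N)}+\ex^{-3\sigma}|q_0|_H.
\end{equation}

\smallskip\noindent Step 3: \emph{duality.} For any $\zeta\in H^1_0((s,s+T),E_N)$, Green's formula gives
\[
(v_s,q(T))=(v(s+T),q_0)+\int_0^T\!\!\int_\Gamma\zeta(s+T-t)\cdot P_Ng(t).
\]
By \eqref{weakobs} and the Hahn--Banach theorem, the functional $(P_Ng,q_0)\mapsto(v_s,q(T))$ extends to $H^{-1}((0,T),E_N)\times H$ with the same bound. The extension is represented by a pair $(\zeta(s+T-\cdot),v_1)$, where $\zeta$ has $H^1_0$ norm at most $\ex^{C\sigma}|v_s|_H$ and $|v_1|_H\le\ex^{-3\sigma}|v_s|_H$. For this control, the displayed identity shows that $v(s+T)=v_1$.
\end{proof}

\subsection{The extended system and its feedback}
Until the end of Section~\ref{S:nonlinear}, $L$ denotes quantities of the form $\ex^{C\sigma}$, which may change from line to line. By Lemma~\ref{L:lift}, $D\colon E_N\to H^3$ has norm at most $L$.

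Take $z=(y,\zeta)$ as the state and $\varkappa=\dot\zeta$ as the control. Let $\HH=H\times E_N$ and $\VV=V\times E_N$, and write $|z|$ for $|z|_\HH$. Then \eqref{oseen} becomes
\begin{equation}\label{ext}
\dot z+\mathsf Az+\mathsf C_0(t)z=\mathsf B\varkappa,
\end{equation}
where $\mathsf Az=(Ay,0)$, $\mathsf C_0z=(\mathcal B(y+D\zeta),0)$ and $\mathsf B\varkappa=(-\Pi D\varkappa,\varkappa)$. The operators $\mathsf C_0(t)\colon\HH\to\VV'$ and $\mathsf B\colon E_N\to\HH$ have norms at most $L$.

\begin{theorem}\label{T:feed}
There is a weakly continuous family $\mathsf K(t)\colon\HH\to E_N$, of norm at most $L$, such that the evolution operator $\mathsf S$ of \eqref{ext} with $\varkappa=\mathsf K(t)z$ satisfies $|\mathsf S(t,s)z_s|\le L\ex^{-\lambda(t-s)}|z_s|$ for $t\ge s\ge0$.
\end{theorem}

\begin{proof}
Given $z_s=(y_s,\zeta_s)$, use $\zeta(t)=(1-\frac{t-s}T)\zeta_s$ on $[s,s+T]$. On each of the following intervals of length $T$, use the control of Theorem~\ref{T:step}. By \eqref{energy}, the integral of $|z|^2+|\varkappa|^2$ over $[s+nT,s+(n+1)T]$ is at most $L\ex^{-6\sigma n}|z_s|^2$. As $\lambda T\le\sigma$,
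\begin{equation}\label{cost}
\int_s^\infty\ex^{2\lambda(t-s)}\bigl(|z|^2+|\varkappa|^2\bigr)\ed t\le L|z_s|^2.
\end{equation}

We use the following result of linear-quadratic theory \cite{DPI,Gibson}. Consider a strongly continuous evolution family on a Hilbert space, with a bounded control operator $\mathsf B$. Suppose that, for all $s$ and $z_s$, the infimum of $\int_s^\infty(|z|^2+|\varkappa|^2)$ is at most $L|z_s|^2$. Then it equals $(\mathsf R(s)z_s,z_s)$ for a weakly continuous self-adjoint family $0\le\mathsf R(s)\le L$, and it is attained by the feedback $\varkappa=-\mathsf B^*\mathsf R(t)z$.

The free evolution family $\mathsf U(t,s)$ of \eqref{ext} is strongly continuous. Indeed, by the energy estimate, $\mathsf U(t,s)-\ex^{-(t-s)\mathsf A}$ has norm $O((t-s)^{1/2})$ as $t-s\to0$, uniformly in $s$. Apply the quoted result to $\ex^{\lambda(t-s)}\mathsf U(t,s)$, and put $\mathsf K=-\mathsf B^*\mathsf R$. The closed loop satisfies \eqref{cost}. It also satisfies $\frac{\mathrm d}{\mathrm dt}|z|^2\le L|z|^2$, by testing with $z$. Hence
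\[
\ex^{2\lambda(t-s)}|z(t)|^2\le|z_s|^2+(L+2\lambda)\int_s^t\ex^{2\lambda(t'-s)}|z|^2\ed t'\le L|z_s|^2.\qedhere
\]
\end{proof}

\section{Stabilization of the Navier--Stokes system}\label{S:nonlinear}
Define $\mathbf K(t)(v,\zeta)=\mathsf K(t)(\Pi(v-D\zeta),\zeta)$. By \eqref{param}, $\sigma\le C\sqrt\Lambda$ and $\dim E_N\le C\Lambda$. Assertion (a) follows from Theorem~\ref{T:feed}.

\subsection{Solutions for the nonlinear system}
Put $\mathsf C=\mathsf C_0-\mathsf B\mathsf K$. This operator maps $\HH$ to $\VV'$ with norm at most $L$. With $v=y+D\zeta$, the closed loop \eqref{diff}, \eqref{rule} reads
\begin{equation}\label{closed}
\dot z+\mathsf Az+\mathsf C(t)z+\bigl((v\cdot\nabla)v,0\bigr)=0\ \text{ in }\VV',\qquad z(0)=z_0:=(v_0-D\zeta_0,\zeta_0).
\end{equation}
For $y\in V$ we have $\langle(v\cdot\nabla)v,y\rangle=((v\cdot\nabla)D\zeta,y)$, which explains the form of the energy inequality below.

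\begin{definition}
A \emph{Leray--Hopf solution} on $[0,t_*)$ is a weakly continuous function $z\colon[0,t_*)\to\HH$, belonging to $L^2_{\rm loc}([0,t_*),\VV)$, that solves \eqref{closed} and satisfies
\[
|z(t)|^2+2\int_s^t\Bigl(|y|_V^2+\langle\mathsf Cz,z\rangle+\bigl((v\cdot\nabla)D\zeta,y\bigr)\Bigr)\le|z(s)|^2
\]
for $s=0$ and almost every $s>0$, and for all $t\in[s,t_*)$. It is \emph{strong} if, on compact subintervals of $[0,t_*)$, $y\in L^2_t\mathrm D(A)\cap H^1_tH$.
\end{definition}

The compatibility conditions in (b) and (c) say that $z_0\in\HH$ and $z_0\in\VV$, respectively. Up to factors $L$, the quantity $|z|^2$ is equivalent to $|v|_{L^2}^2+|\zeta|^2_{L^2(\Gamma)}$, and $|z|_\VV$ is equivalent to $|v|_{H^1}$. So it is enough to prove the estimates for $z$.

\subsection{Proof of the Main Theorem}
It remains to prove (b) and (c). We do so in four steps.

\smallskip\noindent Step 1: \emph{two a priori estimates.} For a Leray--Hopf solution and $t_1<t_*$, put
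\begin{gather*}
X^2=\int_0^{t_1}\ex^{\lambda t}|z|^2\ed t,\qquad Y^2=\sup_{[0,t_1]}\ex^{\lambda t}|z|^2+\int_0^{t_1}\ex^{\lambda t}|z|_\VV^2\ed t,\\
Z^2=|z_0|^2+\int_0^{t_1}\ex^{\lambda t}\bigl(|z|^2+|z|^3\bigr)\ed t.
\end{gather*}
Let $\mathcal E(t)=|z(t)|^2+\int_0^t(|y|_V^2-L|z|^2-L|z|^3)$. For a suitable $L$, the energy inequality gives $\mathcal E(t)\le\mathcal E(s)$ for $s=0$ and almost every $s<t$. Hence $\ex^{\lambda t}\mathcal E(t)\le\mathcal E(0)+\lambda\int_0^t\ex^{\lambda s}\mathcal E(s)\ed s$. Integrating by parts, we find
\begin{equation}\label{YZ}
Y\le LZ.
\end{equation}

Next take $\varphi$ of unit norm in $L^2((0,t_1),\HH)$, and solve
\[
-\dot\xi+\mathsf A\xi+\mathsf C^*\xi=\ex^{\lambda t/2}\varphi,\qquad\xi(t_1)=0.
\]
Then $\xi(s)=\int_s^{t_1}\mathsf S(t,s)^*\ex^{\lambda t/2}\varphi(t)\ed t$. By Theorem~\ref{T:feed} and Young's inequality, $\eta=\ex^{-\lambda t/2}\xi$ has norm at most $L$ in $L^2_t\HH$. It solves $-\dot\eta+\mathsf A\eta=\varphi+\frac\lambda2\eta-\mathsf C^*\eta$, and $\mathsf C^*\colon\VV\to\HH$ has norm at most $L$. Testing with $\eta$ and then with $\mathsf A\eta$ bounds $\eta$ by $L$ in $L^2_t\VV\cap L^\infty_t\VV\cap H^1_t\HH$, and hence in $L^4_t\VV$.

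We may therefore test \eqref{closed} with $\xi$. This gives
\[
\Bigl|\int_0^{t_1}\ex^{\lambda t/2}(z,\varphi)\ed t\Bigr|\le L|z_0|+\int_0^{t_1}\ex^{\lambda t/2}|v|_{L^4}^2|\eta|_\VV\ed t.
\]
Since $|v|_{L^4}\le C|v|_{L^2}^{1/4}|v|_{H^1}^{3/4}$, the norm of $\ex^{\lambda t/2}v$ in $L^{8/3}_tL^4$ is at most $LY$. Thus
\begin{equation}\label{XY}
X\le L(|z_0|+Y^2).
\end{equation}

\smallskip\noindent Step 2: \emph{decay and existence.} We have $Z^2\le|z_0|^2+X^2+Y^3$. So \eqref{YZ} and \eqref{XY} give
\[
Z^2\le L_1\bigl(|z_0|^2+Z^3+Z^4\bigr),\qquad L_1=\ex^{C\sigma}.
\]
Hence $Z\le(4L_1)^{-1}$ implies $Z^2\le2L_1|z_0|^2$. Now $Z$ is continuous in $t_1$ and equals $|z_0|$ at $t_1=0$. If $2L_1|z_0|^2<(4L_1)^{-2}$, it follows that
\begin{equation}\label{decay}
Y^2\le L|z_0|^2\qquad\text{for all }t_1<t_*.
\end{equation}

The Galerkin approximations of \eqref{closed} satisfy $\frac{\mathrm d}{\mathrm dt}|z|^2+|y|_V^2\le L(|z|^2+|z|^3)$. The usual compactness argument \cite[Chapter~III]{Temam} gives a subsequence converging weakly in $L^2_t\VV$ and strongly in $L^3_t\HH$. This suffices to pass to the limit in the equation and in the energy inequality. The length of the resulting time interval depends only on $L$ and on a bound for the initial norm. Concatenations of Leray--Hopf solutions are Leray--Hopf solutions, so \eqref{decay} lets us continue for all time. This proves (b).

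\smallskip\noindent Step 3: \emph{strong solutions.} Under the assumption of (c), the function $\mathfrak r(t)=|\nabla r|_{L^3}^2$ has integral at most $\rho^2$ over unit intervals. We have
\[
|(v\cdot\nabla)r|_{L^2}^2\le C\mathfrak r|y|_V^2+L\mathfrak r|z|^2,\qquad|(v\cdot\nabla)v|_{L^2}^2\le C|v|_{H^1}^3|v|_{H^2}.
\]
Testing with $Ay$ therefore gives
\[
\tfrac{\mathrm d}{\mathrm dt}|y|_V^2+\tfrac12|Ay|_H^2\le C\mathfrak r|y|_V^2+L\mathfrak r|z|^2+L\bigl(|z|_\VV^2+|z|_\VV^6\bigr).
\]
By the Galerkin method there is a local strong solution, which continues as long as $|z|_\VV$ stays bounded.

While $|z|_\VV\le1$, the function $\phi=\ex^{\lambda t}|y|_V^2$ satisfies $\dot\phi\le C\mathfrak r\phi+k$, with $k=L\ex^{\lambda t}(\mathfrak r|z|^2+|z|_\VV^2)$. By \eqref{decay}, the integrals of $\phi$ and $k$ over intervals of length at most one are bounded by $L|z_0|^2$. If $t\le1$, apply Gronwall's lemma from time $0$. Otherwise apply it from a time $s\in(t-1,t)$ with $\phi(s)\le\int_{t-1}^t\phi$. In both cases,
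\[
|z(t)|_\VV^2\le L\ex^{-\lambda t}|z_0|_\VV^2.
\]
If the right side is below $1$ at $t=0$, the solution is global and the estimate holds for all $t$.

\smallskip\noindent Step 4: \emph{uniqueness.} Let $z_2$ be this strong solution, let $z_1$ be a Leray--Hopf solution with the same datum, and put $z=z_1-z_2$. We follow Serrin's weak--strong argument. Add the energy relations of $z_1$ and $z_2$, and subtract twice the identity for $(z_1,z_2)$ obtained by testing each equation with the other solution. The nonlinear terms combine into
\[
\langle(v_1\cdot\nabla)v_1-(v_2\cdot\nabla)v_2,y\rangle=\bigl((v_1\cdot\nabla)D\zeta,y\bigr)-\bigl((v\cdot\nabla)y,v_2\bigr).
\]
After absorbing $|y|_V^2$, we get $|z(t)|^2\le L\int_0^t(1+|z_1|+|v_2|_{L^\infty}^2)|z|^2$. As $v_2\in L^2_tH^2\subset L^2_tL^\infty$ locally in time, $z=0$. This proves (c).\qed

\section{Dimension of the controller: a lower bound}\label{S:lower}
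Here $\hat u=0$ and $\nu=1$. By a solution we mean any divergence free $v\in L^2_{\rm loc}([0,\infty),H^1)$, weakly continuous in $L^2$, such that
\begin{equation}\label{weak}
\tfrac{\mathrm d}{\mathrm dt}(v,\varphi)+(\nabla v,\nabla\varphi)=\int_\Omega v\otimes v:\nabla\varphi\qquad\text{for all }\varphi\in V.
\end{equation}
No feedback structure is assumed.

\begin{theorem}\label{T:lower}
There are $c,\lambda_0>0$, depending only on $\Omega$, with the following property. Let $\lambda\ge\lambda_0$, let $L\ge1$, and let $E\subset L^2(\Gamma,\R^3)$ be a subspace of dimension $M\ge1$. Suppose that every sufficiently small $v_0\in V$ is the initial value of a solution with $v(t)|_\Gamma\in E$ for almost every $t$ and
\[
|v(t)|_{L^2}^2\le L\ex^{-\lambda t}|v_0|_{H^1}^2,\qquad t\ge0.
\]
Then $\log L\ge c(\sqrt\lambda+\lambda^{3/2}/M)$. In particular, $L\le\ex^{C\sqrt\lambda}$ forces $M\ge c\lambda/C$.
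\end{theorem}

The hypothesis follows from either (b) or (c) of the Main Theorem, with $\zeta_0=0$. The second step of the proof adapts the Krylov subspace argument used for control energies of finite-dimensional systems \cite{PZB}.

\begin{proof}
Step 1: \emph{the term $\sqrt\lambda$.} Fix $k_0\in C_c^\infty(\Omega,\R^3)$ with $\varphi_0=\curl k_0\ne0$. Fix $\theta\in C_c^\infty(\Omega)$ equal to $1$ near the support of $k_0$. With $t_1=\lambda^{-1/2}$ and the heat semigroup of $\R^3$, put
\[
\varphi(t)=\curl\bigl(\theta\,\ex^{(t_1-t)\Delta}k_0\bigr),\qquad0\le t\le t_1.
\]
Gaussian bounds on the support of $\nabla\theta$ give $|(\p_t+\Delta)\varphi|\le C\ex^{-c/t_1}$. Also $\varphi(t_1)=\varphi_0$, and $(\varphi_0,\varphi(0))\ge\frac12|\varphi_0|_{L^2}^2$ for large $\lambda$.

Take $v_0=\eps\varphi_0$, test \eqref{weak} with $\varphi(t)$, divide by $\eps$, and let $\eps\to0$. The nonlinear term is $O(\eps^2)$ and disappears. We obtain
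\[
\tfrac12|\varphi_0|_{L^2}^2\le C\sqrt L\,\bigl(\ex^{-\lambda t_1/2}+\ex^{-c/t_1}\bigr).
\]
Thus $\log L\ge c\sqrt\lambda$ for large $\lambda$.

\smallskip\noindent Step 2: \emph{the term $\lambda^{3/2}/M$.} Let $\alpha_1,\dots,\alpha_n$ be the eigenvalues of $A$ not exceeding $\lambda/8$. Let $e_j$ be orthonormal eigenfunctions, with pressures $p_j$. The min-max principle, applied to disjoint copies of $\varphi_0$ rescaled to diameter $C\lambda^{-1/2}$, gives $n\ge c\lambda^{3/2}$.

Put $\mathbf A=\operatorname{diag}(\alpha_j)$, and let $\mathcal F\subset\R^n$ be the image of $E$ under the map
\[
\zeta\mapsto\Bigl(\int_\Gamma\zeta\cdot(\p_\nnn e_j-p_j\nnn)\Bigr)_{j\le n}.
\]
For $k=\lceil n/M\rceil-1$ we have $kM<n$. So there is a unit vector $\xi\in\R^n$ orthogonal to $\mathbf A^l\mathcal F$ for $0\le l<k$. Take $v_0=\eps\sum_j\xi_je_j$, so that $|v_0|_{H^1}\le C\eps\sqrt\lambda$.

By \eqref{weak}, the vector $\mathbf x(t)=((v(t),e_j))_{j\le n}$ satisfies $\dot{\mathbf x}+\mathbf A\mathbf x-\mathbf r\in\mathcal F$ for almost every $t$. Here $|\mathbf r(t)|=O(\eps^2\ex^{-\lambda t})$, for fixed $\lambda$ and $L$. Multiply by $\ex^{st}$ and integrate by parts. The holomorphic function
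\[
\mathbf f(s)=\eps\xi+\int_0^\infty\ex^{st}\bigl((s-\mathbf A)\mathbf x+\mathbf r\bigr)\ed t,\qquad|s|\le\lambda/4,
\]
is then seen to take values in the complexification of $\mathcal F$. For small $\eps$ it is bounded by $C\eps\sqrt{L\lambda}$. Its Taylor coefficients $\mathbf f_l$ at $0$ lie in the same space, and $|\mathbf f_l|\le C\eps\sqrt{L\lambda}\,(4/\lambda)^l$.

The $j$th component of $\mathbf f(\alpha_j)$ is $\eps\xi_j+O(\eps^2)$. In other words, $\sum_{l\ge0}\mathbf A^l\mathbf f_l=\eps\xi+O(\eps^2)$. Take the scalar product with $\xi$. The terms with $l<k$ vanish, and $\mathbf A$ has norm at most $\lambda/8$. Letting $\eps\to0$, we find
\[
1\le C\sqrt{L\lambda}\;2^{-k}.
\]
Hence $\log L+\log\lambda+C\ge c\lambda^{3/2}/M$. By Step 1, $\log\lambda+C\le\log L$ for large $\lambda$, and the theorem follows.
\end{proof}

\end{document}
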